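# Cycling and Global Convergence of the Semismooth Newton Method on Symmetric Cones with Nearly Scalar Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the full-step semismooth Newton method for minimizing a strongly convex quadratic function over a symmetric cone, when the Hessian is close to $LI$ and $L$ is large. If the cone has an irreducible factor of rank at least three, the method can cycle even when the Hessian equals $LI$. If all factors have rank at most two, it converges globally whenever the Hessian is within relative distance $cL^{-2/3}$ of $LI$, where $c>0$ depends only on the number of factors. The exponent $2/3$ is optimal when at least six factors have rank two. On every nonpolyhedral symmetric cone of rank at least four, cycling occurs for open sets of problems and starting points, with condition number arbitrarily close to one.

**Keywords:** Symmetric cones, Projection, B-subdifferential, Semismooth Newton method, Global convergence, Cycling.

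**MSC Subject Classification:** Primary: 65K05, 90C25; Secondary: 90C22, 90C33.

## 1 Introduction

This paper asks how far the local convergence theory of the semismooth Newton method on symmetric cones can be made global. Let $K$ be the cone of squares of a Euclidean Jordan algebra $\mathcal J$. Let $\Pi$ be the projection onto $K$, with B-subdifferential $\partial_B\Pi$. We consider

$$\min\ \tfrac12\langle x,Qx\rangle-\langle b,x\rangle\qquad\text{s.t. } x\in K, \tag{1.1}$$

where $Q$ is self-adjoint and positive definite. The KKT system is $y=Qx-b$, $x=\Pi(x-y)$. In the variable $z=x-y$, the semismooth Newton method for this system reads

$$(I-V_k+QV_k)z_{k+1}=b,\qquad V_k\in\partial_B\Pi(z_k). \tag{1.2}$$

Kanzow, Ferenczi and Fukushima [9] analyzed this method on second-order cones. Kong, Tunçel and Xiu [10] computed $\partial_B\Pi$ for every symmetric cone and proved local quadratic convergence without strict complementarity. Their Theorem 5.6 applies to every problem (1.1). Feng, Ding and Li [6] have since obtained local quadratic convergence of a corrected method for semidefinite programs under weaker regularity assumptions.

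Global convergence needs further hypotheses. On the orthant, Hintermüller, Ito and Kunisch [7] proved it for M-matrices. Cycles were found by Ben Gharbia and Gilbert [3] for P-matrices, and by Curtis, Han and Robinson [4] for strictly convex programs. Bello Cruz, Ferreira, Németh and Prudente [2] gave convergence conditions and an oscillating example for projection equations on a second-order cone. Closest to our work, Armijo, Bello-Cruz and Haeser [1, Theorem 4.2] obtained global convergence on any closed convex cone when $\|Q-I\|<1/2$.

Call $Q$ *safe* if (1.2) converges to the solution for every $b$, every starting point and every choice of the $V_k$. For $L\ge1$, define

$$R_K(L):=\inf\{\|Q/L-I\|:\ Q\succ0\text{ is not safe}\}.$$

On the orthant the method is invariant under scaling, so $R_K(L)\ge1/2$. We show that other symmetric cones behave differently.

- If some irreducible factor has rank at least three, then $LI$ itself is unsafe for all large $L$ (Theorem 3.1). For this Hessian, (1.1) only asks for the projection of $b/L$.
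- If $K$ has $\ell$ irreducible factors, all of rank at most two, then $R_K(L)\ge c\,\ell^{-1/2}L^{-2/3}$ (Theorem 4.2).
- If at least six factors have rank two, then $R_K(L)\le CL^{-2/3}$ for large $L$ (Theorem 5.1).
- If $K$ is nonpolyhedral of rank at least four, there are cycles that persist under perturbation, with condition number arbitrarily close to one (Theorem 5.2).

These results concern full steps and the scaling used in [10]. Dividing the objective by $L$ would remove the cycles. In quadratic penalty subproblems, however, $L$ is set by the penalty parameter and cannot be removed in this way.

Section 2 contains the preliminaries. Section 3 constructs the cycle in rank three, and Section 4 proves convergence in rank two. Section 5 gives the remaining examples, and Section 6 treats penalty subproblems.

## 2 Preliminaries

### 2.1 The Newton iteration

Every $V\in\partial_B\Pi(z)$ is self-adjoint and satisfies

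$$0\preceq V\preceq I,\qquad Vz=\Pi(z),\qquad \|\Pi(z')-Vz'\|\le\|z'-z\|\quad(z'\in\mathcal J); \tag{2.1}$$

see [1, Theorem 2.1 and Lemma 2.1]. If $(I-V+QV)u=0$, pairing with $Vu$ gives $Vu=0$ and then $u=0$. Thus (1.2) is well defined.

If $z_*$ is the solution, then

$$(I+(Q-I)V_k)(z_{k+1}-z_*)=(Q-I)(\Pi(z_*)-V_kz_*).$$

With (2.1), this gives the fact from [1] that $Q$ is safe when $\|Q-I\|<1/2$. The substitution $(z,V,Q,b)\mapsto(-z,I-V,Q^{-1},-Q^{-1}b)$ preserves (1.2), so $Q$ is safe if and only if $Q^{-1}$ is.

### 2.2 Scalar Hessians and their perturbations

Throughout, $\sigma:=1/L$. Write $Q=L(I+M)$, and put

$$\Omega_k:=(I+(L-1)V_k)^{-1},\qquad X_k:=LV_kz_{k+1}.$$

For $L>1$, equation (1.2) is equivalent to

$$z_{k+1}=\Omega_kb_k,\qquad X_k=\frac{b_k-z_{k+1}}{1-\sigma},\qquad b_k=b-MX_k. \tag{2.2}$$

We call $\Omega_k$ the *state* and $b_k$ the *input*.

At an invertible $z_k$, the projection is differentiable. By the formula in [10, Section 2.2], $\Omega_k$ acts by a scalar on each Peirce space of $z_k$. The scalar is $\sigma$ for a pair of positive eigenvalues, $1$ for a pair of negative eigenvalues, and

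$$t=\frac{\sigma(\lambda+\nu)}{\lambda+\sigma\nu}\in[\sigma,1] \tag{2.3}$$

for a pair $\lambda>0>-\nu$. Note that

$$t\le t_0:=\frac{2\sigma}{1+\sigma}\qquad\text{if }\nu\le\lambda. \tag{2.4}$$

In rank two, [10, Theorem 3.1] gives all states at $z_k\ne0$. The *definite* states are $\sigma I$, allowed when $z_k\in K$, and $I$, allowed when $z_k\in-K$. If the eigenvalues are $\lambda\ge0\ge-\nu$, there is also the *mixed* state. In the Jordan frame of $z_k$, it acts by

$$\begin{pmatrix}a&h\\h&c\end{pmatrix}\longmapsto\begin{pmatrix}\sigma a&th\\th&c\end{pmatrix}, \tag{2.5}$$

with $t$ as in (2.3). This map preserves $K$ when $t^2\le\sigma$.

### 2.3 Subalgebras

Let $\mathbb S^j$ denote the real symmetric matrices of order $j$. By the classification in [5], a simple algebra of rank $r\ge j$ contains $\mathbb S^j\oplus\mathbb R^{r-j}$ as a subalgebra with the same identity. The projection preserves such a subalgebra, and so does its derivative at invertible elements of the subalgebra.

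Hence an orbit of invertible iterates in the subalgebra is an orbit in $\mathcal J$, once $Q$ is extended by $LI$ on the orthogonal complement. On unused copies of $\mathbb R$ we take $Q=L$, $b=1$ and $z_k=1/L$. Different normalizations of the inner product on the summands are removed by rescaling those summands.

## 3 A Cycle for a Scalar Hessian

**Theorem 3.1** *There is an absolute constant $L_0$ with the following property. Suppose that $K$ has an irreducible factor of rank at least three, and let $Q=LI$ with $L\ge L_0$. Then, for some $b$, iteration (1.2) has a nonconstant periodic orbit. The solution is strictly complementary, and $\Pi$ is differentiable at every point of the orbit.*

By Section 2.3, it suffices to work in $\mathbb S^3$. We first derive a limiting form of the iteration and then find a cycle of the limit.

### 3.1 The limiting iteration

Fix $\Lambda>0$ and let $\sigma=\epsilon^4/\Lambda$, with $\epsilon\downarrow0$. Write $\mathbb R^3=\mathbb Re_0\oplus\mathbb R^2$ and take

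$$b=e_0e_0^T-\epsilon^2B,\qquad B=\operatorname{diag}(3,1)\ \text{on }\mathbb R^2.$$

For $\xi\in\mathbb R^2$, let $U_\xi=\exp(\epsilon(e_0\xi^T-\xi e_0^T))$. We describe iterates by coordinates $(W,\xi,f_i,d_i)$ through

$$z=U_\xi\Big(\sigma We_0e_0^T+\epsilon^2\sum_{i=1}^2\kappa_id_if_if_i^T\Big)U_\xi^T. \tag{3.1}$$

Here $W>0$, $d_i\neq0$, $\kappa_i\in\{1,\sigma\}$, and $(f_1,f_2)$ is an orthonormal basis of $\mathbb R^2$.

An index with $\kappa_i=1$ has type N if $d_i<0$ and type P if $d_i>0$. For $\kappa_i=\sigma$, the corresponding types are n and p. Subscripts on vectors and matrices refer to the basis $(f_1,f_2)$. Put $G=\xi\xi^T-B$. Let $\tau=|d_1|\xi_1/W$ if the first index has type N, and $\tau=0$ if it has type n.

**Rule I (types Nn and Np).** For Nn, let $\Gamma=G$. For Np, let

$$\Gamma=\begin{pmatrix}G_{11}&tG_{12}\\tG_{12}&0\end{pmatrix},\qquad t=\frac{|d_1|}{|d_1|+d_2}.$$

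The new type is NP, the pairs $(d_i',f_i')$ are the eigenpairs of $\Gamma$, and

$$W'=1-\Lambda\tau^2(\Gamma^{-1})_{11},\qquad \xi'=\xi+\tau\Gamma^{-1}f_1.$$

The rule applies when $\det\Gamma<0$ and $W'>0$.

**Rule II (types NP and nP).** The basis is unchanged, $(\kappa_1',\kappa_2')=(1,\sigma)$, and

$$W'=1-\frac{\Lambda\tau^2}{G_{11}},\qquad \xi_1'=\xi_1+\frac{\tau}{G_{11}},\qquad \xi_2'=\xi_2\Big(1-\frac1{W'}\Big),$$

$$d_1'=G_{11},\qquad d_2'=\xi_2\xi_2'-B_{22}.$$

The rule applies when $d_1'd_2'\ne0$ and $W'>0$.

**Lemma 3.2** *On a compact set of coordinates where one of these rules applies, the Newton step is continuous in the coordinates (3.1) for small $\epsilon$. It converges uniformly to that rule as $\epsilon\downarrow0$.*

**Proof.** We have

$$U_\xi^TbU_\xi=\begin{pmatrix}1+O(\epsilon^2)&\epsilon\xi^T+O(\epsilon^3)\\ *&\epsilon^2G+O(\epsilon^4)\end{pmatrix}.$$

The next iterate is $U_\xi ZU_\xi^T$, where $Z$ is obtained by applying the multipliers of Section 2.2 entrywise.

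The $(0,i)$ multiplier is $\epsilon^2(|d_i|/W+o(1))$ for type N, and $\sigma(1+o(1))$ otherwise. The $(1,2)$ multiplier is $1$ for Nn, $t+o(1)$ for Np, and $O(\sigma)$ for NP and nP.

Under Rule I, therefore,

$$Z=\begin{pmatrix}\sigma(1+o(1))&\epsilon^3(\tau f_1+o(1))^T\\ *&\epsilon^2(\Gamma+o(1))\end{pmatrix}.$$

Two eigenpairs of $Z/\epsilon^2$ converge to those of $\Gamma$. For $\mu=O(\sigma)$, eliminating the lower block of $Z-\mu I$ leaves $\sigma(W'+o(1))-\mu$. The third eigenvalue is thus $\sigma(W'+o(1))$, with eigenvector $e_0-\epsilon\tau\Gamma^{-1}f_1+o(\epsilon)$.

Under Rule II,

$$Z_{11}=\epsilon^2(G_{11}+o(1)),\qquad Z_{01}=\epsilon^3(\tau+o(1)),\qquad Z_{12}=O(\epsilon^6).$$

One eigenpair of $Z/\epsilon^2$ converges to $(G_{11},f_1)$. For $\mu=O(\sigma)$, eliminating index $1$ from $Z-\mu I$ leaves

$$\sigma\begin{pmatrix}W'+o(1)&\epsilon(\xi_2+o(1))\\ *&\epsilon^2(G_{22}+o(1))\end{pmatrix}-\mu I.$$

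The first matrix depends continuously on $\mu$. Its eigenvalues are $\sigma(W'+o(1))$ and $\sigma\epsilon^2(d_2'+o(1))$, uniformly in $\mu$. By the intermediate value theorem, $Z$ has eigenvalues of these two forms. The former has eigenvector

$$e_0-\epsilon(\tau/G_{11})f_1+\epsilon(\xi_2/W')f_2+o(\epsilon).$$

In both cases, applying $U_\xi$ to the eigenvector near $e_0$ gives $e_0-\epsilon\xi'+o(\epsilon)$, which identifies the new coordinate $\xi'$. All three eigenvalues are simple and nonzero, so the new coordinates are continuous. □

### 3.2 Closing the cycle

**Proof of Theorem 3.1.** For $\phi$ near $\pi/6$, put

$$f=(\cos\phi,\sin\phi)^T,\qquad x_0(\phi)=(f^TB^{-1}f)^{-1/2}.$$

The matrix $x_0^2ff^T-B$ has one zero eigenvalue and one negative eigenvalue. An eigenvector for the latter is

$$g=(\cos\bar\phi,-\sin\bar\phi)^T,\qquad \tan\bar\phi=\frac1{3\tan\phi}.$$

The map $\phi\mapsto\bar\phi$ is decreasing and fixes $\pi/6$. At $\pi/6$ the negative eigenvalue is $-2$, and

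$$x_0=\sqrt2,\qquad f^Tg=\tfrac12,\qquad f^TBf=g^TBg=\tfrac52.$$

We restrict $\phi$ to a sufficiently small closed interval centered at $\pi/6$.

Start the limiting iteration from the point of type Nn given by

$$W=1,\qquad f_1=f,\qquad \xi=xf,\qquad d_1=x^2-B_{11},\qquad d_2=-B_{22}. \tag{3.2}$$

We follow five steps as $\Lambda\downarrow0$. Let $\omega$ range over a compact subset of $(0,\infty)$. Write $u\doteq v$ if $u/v$ converges uniformly to a positive continuous function of $\phi$ alone.

*Step 1.* The Sherman–Morrison formula gives

$$\Gamma^{-1}f=\frac{x_0^2B^{-1}f}{x^2-x_0^2},\qquad W'=1-\frac{\Lambda\tau^2}{x^2-x_0^2},\qquad \tau=(B_{11}-x^2)x.$$

By the implicit function theorem, the equation

$$x^2-x_0^2=\frac{\Lambda\tau^2}{1-\omega\Lambda^5}$$

has a continuous solution $x=x(\phi,\omega)>x_0$ tending to $x_0$. Use this $x$. Then $\det\Gamma<0$, and Rule I gives a point of type NP with

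$$W=\omega\Lambda^5,\qquad f_1\to g,\qquad -d_1\doteq1,\qquad |\xi_1|\doteq1,\qquad |\xi_2|\doteq\Lambda^{-1}.$$

Indeed, at $\phi=\pi/6$ the new $\xi_1$ tends to $\frac12(\sqrt2-\frac{\sqrt2}4)=3\sqrt2/8$. Since $9/32<5/2$, the new point also has $-G_{11}\doteq1$.

*Step 2.* Now $|\tau|\doteq\omega^{-1}\Lambda^{-5}$. Rule II gives type Np, with

$$W\doteq\omega^{-2}\Lambda^{-9},\quad |\xi_1|\doteq\omega^{-1}\Lambda^{-5},\quad |\xi_2|\doteq\Lambda^{-1},\quad -d_1\doteq1,\quad d_2\doteq\Lambda^{-2}.$$

*Step 3.* In Rule I we have

$$t\doteq\Lambda^2,\qquad \Gamma_{11}\doteq\omega^{-2}\Lambda^{-10},\qquad |\Gamma_{12}|\doteq\omega^{-1}\Lambda^{-4},\qquad |\tau|\doteq\omega\Lambda^4.$$

Since $\Gamma_{22}=0$, we have $\Gamma^{-1}f_1=f_2/\Gamma_{12}$. Thus $W'=1$, and $\xi$ changes by $O(\Lambda^8)$.

The negative eigenvalue of $\Gamma$ is asymptotic to $-\Gamma_{12}^2/\Gamma_{11}$. The basis vectors are exchanged, up to a rotation of angle $O(\Lambda^6)$. We obtain type NP, with

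$$W=1,\quad f_2\to g,\quad -d_1\doteq\Lambda^2,\quad |\xi_1|\doteq\Lambda^{-1},\quad |\xi_2|\doteq\omega^{-1}\Lambda^{-5}.$$

*Step 4.* Here $G_{11}\sim\xi_1^2>0$, so Rule II gives $1-W'\sim\Lambda d_1^2\doteq\Lambda^5$. Consequently $\xi_2\xi_2'<0$, and

$$|\xi_2'|\to k(\phi)/\omega$$

for a positive continuous function $k$. After exchanging the two indices, the type is nP and $f_1\to g$.

*Step 5.* Substitute $\omega=k(\phi)/u$, with $u\in[1.3,1.5]$. Then $G_{11}\to u^2-g^TBg<0$ and $\tau=0$. Rule II returns a point exactly of the form (3.2), with $f_1\to g$ and $|\xi_1|\to u$.

Conjugate this last point by $J=\operatorname{diag}(\pm1,1,-1)$, choosing the sign that makes its coordinate $x$ positive. Its coordinates $(\phi^\sharp,x^\sharp)$ satisfy, uniformly,

$$\phi^\sharp-\phi\to\bar\phi-\phi,\qquad x^\sharp-x\to u-x_0(\phi).$$

Fix $\Lambda$ so small that each difference has strictly opposite signs on the corresponding two sides of the $(\phi,u)$ rectangle.

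A general point of type Nn has four further coordinates,

$$\zeta=(W-1,\ \xi_2,\ d_1-\xi_1^2+B_{11},\ d_2+B_{22}).$$

On a sufficiently thin box about $\zeta=0$, the five steps remain defined and the two sign conditions persist. Step 5 always returns $\zeta^\sharp=0$. Thus each component of $\zeta^\sharp-\zeta$ also has strictly opposite signs on its two faces.

By Lemma 3.2, all six sign conditions hold for the exact iteration once $\epsilon$ is small. The Poincaré–Miranda theorem [11] states that a continuous map on a box satisfying these conditions has a zero. Hence $z_5=Jz_0J$ for some starting point.

Since $J$ commutes with $b$, it follows that $z_{10}=z_0$. The iterates are invertible, and $z_0$ and $z_1$ have different inertia. Finally, $b$ is invertible, so the solution is strictly complementary. □

**Remark** By Section 2.1, the Hessian $L^{-1}I$ is unsafe as well. Thus the conditions $Q\succ0$ and $\|Q-I\|<1$ do not suffice for global convergence, contrary to Theorem 4.3 in the January 2024 version of [1].

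## 4 Global Convergence in Rank Two

The main step is to bound the response of a single factor to a perturbed input.

**Lemma 4.1** *Let $\mathcal J$ be simple of rank at most two, and let $0<\sigma\le3/4$. Suppose that $z_{k+1}=\Omega_kb_k$, where $\Omega_k$ is any state allowed at $z_k$. For $b\in\mathcal J$, put $\bar z=\sigma\Pi(b)-\Pi(-b)$. Then, with an absolute constant $C$,*

$$\limsup_k\|z_k-\bar z\|\le C\sigma^{-2/3}\limsup_k\|b_k-b\|.$$

**Proof.** Rank one embeds in rank two as the multiples of the identity. In rank two, write $b=(s,v)$, with eigenvalues $\alpha=s+|v|$ and $-\beta=s-|v|$. We use the equivalent norm $|s|+|v|$.

Take $\delta>\limsup\|b_k-b\|$, and discard initial terms so that $\|b_k-b\|\le\delta$ always. We prove the bound $C\sigma^{-2/3}\delta$. Since the states are uniformly bounded, we may assume

$$\|b\|=1,\qquad \delta\le c_0\sigma^{2/3}, \tag{4.1}$$

where the small absolute constant $c_0$ is chosen last. In this proof, $o(1)$ denotes a quantity that tends to zero uniformly with $c_0$.

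Let $\mathcal S$ be the compact set of limit points of $(\Omega_k)$. The graph of $\partial_B\Pi$ is closed. So every state in $\mathcal S$ has a predecessor and a successor in $\mathcal S$, under inputs within $\delta$ of $b$. It suffices to bound the *error* $\|\Omega b-\bar z\|$ on $\mathcal S$.

A mixed state is a pair $(\omega,t)$, where the unit vector $\omega$ specifies its frame. The entries of $b$ in this frame are

$$a=s+\mu,\qquad c=s-\mu,\qquad h=|v-\mu\omega|,\qquad\text{where }\mu=\langle v,\omega\rangle.$$

Call the state *aligned* if $\big|v-|v|\omega\big|\le C\delta$. If the mixed state of least $\mu$ in $\mathcal S$ is aligned, then all mixed states in $\mathcal S$ are. When $\beta\ge0$, an aligned state has error at most $C\delta+(-\alpha)_+$. Every mixed state has error at most

$$|c|+(t-\sigma)h+\beta_+. \tag{4.2}$$

Consider a step between two mixed states. Hats refer to the input $\hat b$ of the step, and primes to the new state. Let $\lambda\ge0\ge-\nu$ be the eigenvalues of the new iterate. Let $(\cos\Delta,\sin\Delta)$, with $0\le\Delta\le\pi/2$, be its first eigenvector in the representation (2.5). Then

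$$\lambda-\nu=\sigma\hat a+\hat c,\quad (\sigma\hat a+\nu)\sin\Delta=t\hat h\cos\Delta,\quad (\hat c+\nu)\cos\Delta=t\hat h\sin\Delta. \tag{4.3}$$

Both $\sigma\hat a+\nu$ and $\hat c+\nu$ are nonnegative. Define

$$D:=\hat h\cos\Delta-\hat\mu\sin\Delta=(1-t)\hat h\cos\Delta+(\lambda-\hat s)\sin\Delta.$$

We have $\hat\mu'-\hat\mu=2D\sin\Delta$ and $|\omega'-\omega|=2\sin\Delta$. Also $D=0$ when $\Delta=0$. Therefore

$$\mu'\le\mu\quad\Longrightarrow\quad D\le\delta. \tag{4.4}$$

Evaluating $\hat b$ at the second eigenvector gives

$$\hat c'+\nu=(\hat a+\nu)\sin^2\Delta-(2-t)\hat h\sin\Delta\cos\Delta. \tag{4.5}$$

In particular, $\hat c'\le\hat a\sin^2\Delta$. By (4.3), we also have

$$t(\hat a+\nu)\le\gamma(\sigma\hat a+\nu)\quad\Longrightarrow\quad -\hat c'\ge\nu+(2-t-\gamma)\hat h\sin\Delta\cos\Delta. \tag{4.6}$$

Finally, $\sigma\hat a\hat c\le t^2\hat h^2$ and $\hat h^2=\hat a\hat c-\det\hat b$. Hence

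$$t^2\le0.99\sigma\quad\Longrightarrow\quad \hat h^2\le C(\beta_++\delta),\qquad \hat a\hat c\le C\frac{t^2}{\sigma}(\beta_++\delta). \tag{4.7}$$

**Case 1: $s\le\delta$.** Here $\beta\ge1-2\delta$. Suppose that $\mathcal S$ contains mixed states, and consider a step leading to the one of least $\mu$. If its predecessor is definite, this state is aligned and $\alpha\ge-\delta$.

Otherwise, (4.4) and $-\hat s\ge|s|-3\delta$ give

$$|D|\le3\delta,\qquad (1-t)\hat h\cos\Delta+(\lambda+|s|)\sin\Delta\le4\delta. \tag{4.8}$$

With (4.3), this implies $\hat h\le C(\delta+\sin\Delta)$. We claim that

$$\hat h+\sin\Delta\le C\delta. \tag{4.9}$$

This is immediate if $|s|\ge1/4$, so assume $|s|<1/4$. Since $\hat a=2\hat s-\hat c\ge-2|s|-2\delta-\lambda$, equations (4.3) and (4.8) yield

$$t\hat h\sin^2\Delta\le10\delta\cos\Delta.$$

If $t\ge1/2$, then $\hat h\sin^2\Delta\le20\delta$. If $t<1/2$, then $\hat h\cos\Delta\le8\delta$, and so $\hat h^2\sin^2\Delta\le80\delta^2/\sigma$. In either case $\hat h\sin\Delta=o(1)$, whence $\hat h=o(1)$.

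Thus $|\hat\mu|\ge3/4-o(1)$, and $|D|\le3\delta$ gives $\Delta=o(1)$. Negative $\hat\mu$ would give $\hat c>0>\hat a$ and $\Delta\ge\pi/4$. Therefore $\mu'\ge3/4-o(1)$.

By minimality, every mixed state in $\mathcal S$ has $a\ge1/2-o(1)$. Every step in $\mathcal S$ consequently produces a largest eigenvalue of at least $\sigma/3$. By (2.3), every mixed state in $\mathcal S$ has $1-t\ge1/C$. Now (4.8) proves (4.9).

From (4.9) we get $\sigma\hat a=\lambda-t\hat h\tan\Delta\ge-C\delta^2$. Negative $\mu$ would give $a\le-1+C\delta$, contradicting this bound. So $\mu\ge0$, and both states of the step are aligned.

We have shown that all mixed states in $\mathcal S$ are aligned, and that they occur only if $\alpha\ge-C(\delta+\delta^2/\sigma)$. Their errors therefore satisfy the required bound. A step from a definite or aligned state produces a negative eigenvalue, and also a positive one unless $\alpha\le C\delta$. Thus $\sigma I\notin\mathcal S$, and the state $I$, if it occurs, has error at most $C\delta$.

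In the remaining cases $s>\delta$, so $\alpha=1$ and $\hat s>0$. Two large absolute constants $C_1\ll C_2$ are fixed in Case 3.

**Case 2: $s>\delta$ and $\beta\le C_2\delta$.** Each input has trace at least $1/2$ and least eigenvalue at least $-C\delta$. Each new iterate therefore has $\lambda\ge\sigma/4$ and trace at least $-C\delta$. The state $I$ does not occur in $\mathcal S$, and the state $\sigma I$ has error at most $C\delta$.

By (2.3), each mixed state in $\mathcal S$ has $t\le t_0+C\delta$. Since $t_0^2\le48\sigma/49$, it has $t^2\le0.99\sigma$. All states in $\mathcal S$ thus preserve $K$. This improves the bounds to $\nu\le C\delta$ and $t\le\sigma+C\delta$.

A mixed successor of a definite state has $\hat c'\le0$. After a mixed state, (4.7) gives $\hat h^2\le C\delta$, and either $\hat a\le C\delta$ or $\hat a\ge1/4$. In the first event, $\hat c'\le C\delta$ by (4.5). In the second, (4.3) and (4.5) give

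$$\hat c'\le\hat a\sin^2\Delta\le\frac{t^2\hat h^2}{\sigma^2\hat a}\le C\delta\Big(1+\frac\delta\sigma\Big)^2\le C\sigma^{-2/3}\delta.$$

Since $c'\ge-\beta$, estimate (4.2) completes this case.

**Case 3: $s>\delta$ and $\beta>C_2\delta$.** Define the increasing function

$$T(g)=\sigma+\frac{(1-\sigma)g}{2(s+g)}\qquad(g\ge0),$$

and define $\hat T$ in the same way using $\hat s$. For a step between mixed states, (4.3) gives $\lambda\ge\sigma(2\hat s+\nu)$. Hence

$$t'\le\hat T(\nu)\le7/8. \tag{4.10}$$

Call a mixed state *good* if $-c\ge C_1\delta$ and $t\le1.05\,T(-c)$. Choose $C_1$ so large that, for $g\ge C_1\delta$, changing $s$ and $g$ by at most $\delta$ changes $T(g)$ by at most two percent.

The successor of a definite state is aligned and has $-\hat c'=\hat\beta$ and $t'\le\hat T(\hat\beta)$. It is therefore good. In particular, we may assume $t\le7/8$ throughout.

At a good state, $\hat c<0<\hat a$, so the successor is mixed. Moreover,

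$$t\le1.08\,\hat T(-\hat c)\le1.08\,\frac{\sigma\hat a+\nu}{\hat a+\nu}.$$

By (4.6), $-\hat c'\ge\nu+0.04\,\hat h\sin\Delta\cos\Delta$. Since $\nu\ge-\hat c$ and $\Delta<\pi/4$, this gives $D\ge0.01\hat h$. It also gives $t'\le\hat T(-\hat c')$.

By (4.4), either $\mu'>\mu$ or $\hat h\le100\delta$. In the latter event the successor is aligned, because $\hat\mu'\ge\hat\mu>0$. In both events it is good, provided $C_2$ is large enough.

Consequently, if some $\Omega_k$ is good, then every state in $\mathcal S$ is good. The one of least $\mu$ is aligned by the same alternative, and all errors are at most $C\delta$.

It remains to consider an orbit with no good state. All its states are mixed, and no state in $\mathcal S$ satisfies both defining inequalities strictly. Take a step in $\mathcal S$ leading to the largest value $t'=t_{\max}$.

For this step, $\hat c\le2\delta$. Indeed, if $t_{\max}>t_0$, then (2.4) gives $\sigma\hat a+\hat c<0$, which with $\hat s>0$ forces $\hat c<0$. If $t_{\max}\le t_0$, apply (4.6) with $\gamma=t/\sigma$ to every step in $\mathcal S$. It gives $\hat c'\le0$, so $c\le\delta$ throughout $\mathcal S$.

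Since $t\le t'$ and $\lambda\ge\sigma\hat a$, formula (2.3) allows $\gamma=1$ in (4.6). As $\sin\Delta\cos\Delta=t\hat h/(\lambda+\nu)$, we obtain

$$-\hat c'\ge\nu+\frac{\sigma\hat h^2}{8(\lambda+\nu)}.$$

The left side is at most $(C_1+1)\delta$. Otherwise (4.10) would make the successor strictly good. It follows that

$$\nu+|\hat c|\le C\delta,\qquad \lambda+\nu\le C(\sigma+\delta),\qquad \hat h^2\le C(\delta+\delta^2/\sigma).$$

Taking the determinant of $\hat b$ gives $\beta\le C(\delta+\delta^2/\sigma)$, with $C$ independent of $C_2$. For large $C_2$ we conclude that

$$\delta\ge\sigma,\qquad \beta\le C\delta^2/\sigma=o(1).$$

Then $\hat a\ge1/2$ in this step, and (2.3) gives $t_{\max}\le C\delta$.

Now (4.7) applies to every step in $\mathcal S$ and yields $\hat a\hat c\le C\delta^4/\sigma^2\le C\delta$. So each step has either $\hat a\le C\delta$ or $\hat c\le C\delta$. In the first event, (4.5) gives $\hat c'\le C\delta$, and hence $\hat a'\ge1/2$. In the second, $\hat a\ge1/2$, and (4.3) gives

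$$\hat a'=\hat a\cos^2\Delta+2\hat h\sin\Delta\cos\Delta+\hat c\sin^2\Delta\ \ge\ \frac{\sigma}{2t}-\beta-\delta\ \ge\ \frac{\sigma}{C\delta}-\frac{C\delta^2}{\sigma}.$$

By (4.1), both lower bounds exceed any fixed multiple of $\delta$ when $c_0$ is small. Every state in $\mathcal S$ has a predecessor, so the event $\hat a\le C\delta$ never occurs. Thus $-\beta\le c\le C\delta$ throughout $\mathcal S$. By (4.2), the error is at most $C\delta^2/\sigma\le C\sigma^{-2/3}\delta$. □

We now combine the factors by the small-gain argument of control theory; see [8].

**Theorem 4.2** *There is an absolute constant $c>0$ with the following property. Suppose that $K$ has $\ell$ irreducible factors, all of rank at most two. If $L\ge1$ and*

$$\|Q/L-I\|\le c\,\ell^{-1/2}L^{-2/3},$$

*then $Q$ is safe.*

**Proof.** If $L\le4/3$, then $\|Q-I\|<1/2$ for small $c$, and Section 2.1 applies.

Otherwise use (2.2). We have $X_k=LV_k\Omega_kb_k$ and $0\preceq LV_k\Omega_k\preceq I$. Hence $\|X_k\|\le\|b\|/(1-\|M\|)$.

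Put $X_*=L\Pi(z_*)$ and $b_*=b-MX_*$. Then $z_*=\sigma\Pi(b_*)-\Pi(-b_*)$. Let $e=\limsup\|X_k-X_*\|$, which is finite. In each factor, the input error has upper limit at most $\|M\|e$. Lemma 4.1 and (2.2) give

$$e\le C\sqrt\ell\,\sigma^{-2/3}\|M\|\,e.$$

For small $c$ this forces $e=0$. Thus $b_k\to b_*$ and $z_k\to z_*$. □

## 5 Cycles for Nearly Scalar Hessians

In this section, $E=\operatorname{diag}(1,0)\in\mathbb S^2$.

### 5.1 The exponent is sharp

**Theorem 5.1** *If $K$ has at least six irreducible factors of rank two, then $R_K(L)\le CL^{-2/3}$ for all sufficiently large $L$, where $C$ is absolute.*

**Proof.** It suffices to work in $(\mathbb S^2)^6$. Put $\sigma=\epsilon^3$. We first drive a single factor through a cycle, starting in the state $\sigma I$, with inputs of the form $E+O(\epsilon^2)$.

1. Apply $b_1=\operatorname{diag}(1,-\epsilon^2)$. The next state is mixed, with the standard frame.
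2. Apply $b_2=b_1$. The iterate is $\operatorname{diag}(\epsilon^3,-\epsilon^2)$, so $t\sim\epsilon^2$.
3. Apply $b_3=\left(\begin{smallmatrix}1&\epsilon^2\\\epsilon^2&0\end{smallmatrix}\right)$. The new frame has angle $\psi\sim\epsilon$, and $t\le2\sigma$.
4. Apply $b_4=\operatorname{diag}(1,-2\epsilon^2)$. In the current frame, the iterate has diagonal entries asymptotic to $\epsilon^3$ and $-\epsilon^2$, and off-diagonal entry $O(\epsilon^4)$. So the new angle still satisfies $\psi\sim\epsilon$, and $t\sim\epsilon^2$.
5. Apply $b_5=\operatorname{diag}(1,-\tan^2\psi)$. In the current frame, the iterate divided by $\epsilon^3$ tends to $\left(\begin{smallmatrix}1&-1\\-1&0\end{smallmatrix}\right)$. Thus $t\le2\sigma$, and the new negative eigenvector $n$ has $n^TEn\to(5-\sqrt5)/10$.
6. Apply $b_0=E$. Since $t^2<\sigma$, the iterate is positive definite. The state returns to $\sigma I$.

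All six iterates are invertible. For $j\in\mathbb Z_6$, define $X_j$ by the second equation of (2.2), and put $Y_j=X_j-b_j$. For $j\ne0$, we have $X_j=E+O(\epsilon^2)$ and $Y_j=O(\epsilon^2)$. On the other hand,

$$Y_0=-(n^TEn)\,nn^T+O(\sigma).$$

So $\gamma:=-\langle E,Y_0\rangle$ is bounded away from zero.

Multiplying an input by a positive number does not change the sequence of states. We use this freedom to make the coupling self-adjoint. Let $\theta_0=1$ and $\theta_1,\dots,\theta_5\in[1/2,2]$. For $d\neq0$ in $\mathbb Z_6$,

$$F(d):=\sum_j\theta_{j+d}\theta_j\langle X_{j+d},Y_j\rangle=-\gamma\theta_d+O(\epsilon^2).$$

Apply Brouwer's theorem to the map $\theta_d\mapsto\theta_d+1+F(d)/\gamma$. It gives $\theta_d=1+O(\epsilon^2)$ such that $F(d)=-\gamma$ for every $d\neq0$.

Run the six factors in the six different phases:

$$\mathbf X_k=(\theta_{k+i}X_{k+i})_{i\in\mathbb Z_6},\qquad \mathbf B_k=(\theta_{k+i}b_{k+i})_{i\in\mathbb Z_6}.$$

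Since $F(d)=F(-d)$, the matrix $(\langle\mathbf X_k,\mathbf B_l\rangle)$ is symmetric.

For $1\le k\le5$, let $u_k=\mathbf X_k-\mathbf X_0$. Up to $O(\epsilon^2)$, this vector has $Y_0$ in factor $-k$, has $-Y_0$ in factor $0$, and vanishes elsewhere. The $u_k$ are therefore uniformly linearly independent.

Let $P$ be the orthogonal projection onto their span. Define $Au_k=\mathbf B_0-\mathbf B_k$, and let $A=0$ on the orthogonal complement. Then $\|A\|=O(\epsilon^2)$ and $PA$ is self-adjoint. Set

$$M=A+A^*-PA,\qquad b=\mathbf B_0+M\mathbf X_0.$$

The operator $M$ is self-adjoint, has norm $O(L^{-2/3})$, and satisfies $Mu_k=Au_k$. Hence $\mathbf B_k=b-M\mathbf X_k$ for all $k$. By (2.2), we have constructed a Newton cycle for $Q=L(I+M)$. □

### 5.2 Cycles that persist under perturbation

We do not claim that the preceding cycles attract nearby iterates. The next one does.

**Theorem 5.2** *Let $K$ be nonpolyhedral of rank at least four, and let $\varepsilon>0$. For every sufficiently large $L$, there is a nonempty open set of problems (1.1) with $\|Q/L-I\|<\varepsilon$ on which every starting point $z_0\in\operatorname{int}K$ leads to a cycle of length four.*

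**Proof.** We first work in $\mathbb S^2\oplus\mathbb R^2$, writing $X=(A,p,q)$. Put

$$N_1=\begin{pmatrix}-1&1\\1&1\end{pmatrix},\qquad N_2=\begin{pmatrix}-1&0\\0&1\end{pmatrix}.$$

For a small fixed $\eta>0$, define $b-MX=(\hat A,\hat p,\hat q)$ by

$$\begin{aligned}
\hat A&=\operatorname{diag}(1,\eta^5)+\eta pN_1+\eta qN_2,\\
\hat p&=-\eta^2+\eta\langle N_1,A-E\rangle-\eta q,\\
\hat q&=-2\eta^4+\eta\langle N_2,A-E\rangle-\eta p.
\end{aligned}$$

Then $M$ is self-adjoint and $\|M\|=O(\eta)$.

In a scalar factor, $X$ equals the input if the current iterate is positive, and is zero if it is negative. The next iterate has the sign of the input. We compute four steps from a point of $\operatorname{int}K$, letting $\sigma\downarrow0$ with $\eta$ fixed.

*Step 1.* Here $X=b-MX$. Up to $O(\eta^4)$, we obtain $p=-\eta^2$, $q=\eta^3$ and $A=E-\eta^3N_1$. The next matrix state is mixed, with $t=O(\sigma)$ and frame angle $-\eta^3+O(\eta^4)$. The scalar signs are $(-,+)$.

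*Step 2.* Now $p=0$ and $q=\hat q$. If $n$ is the negative eigenvector, then in the limit $A=\hat A-(n^T\hat An)nn^T$. Solving gives

$$q=-2\eta^4+O(\eta^6),\qquad A-E=O(\eta^5),\qquad n^T\hat An=-\eta^5+O(\eta^6).$$

The frame is unchanged in the limit, and $t$ tends to $\eta^5+O(\eta^6)>0$. The scalar signs are $(-,-)$.

*Step 3.* Now $p=q=0$ and $\hat A=\operatorname{diag}(1,\eta^5)$. In the current frame, the matrix iterate tends to $\left(\begin{smallmatrix}0&th\\th&c\end{smallmatrix}\right)$, where $c\sim\eta^5$ and $|th|\sim\eta^8$. It is indefinite, with negative eigenvector $(1,0)^T+O(\eta^3)$, and the next $t$ is $O(\sigma)$. Since $A-E=O(\eta^5)$, the scalar signs remain $(-,-)$.

*Step 4.* The matrix input is again $\operatorname{diag}(1,\eta^5)\succ0$. Since $t^2<\sigma$, the matrix iterate is positive definite. This time $A=O(\eta^3)$, so both $\hat p$ and $\hat q$ equal $\eta+O(\eta^2)>0$.

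Thus $z_4\in\operatorname{int}K$, while $z_1,z_2,z_3$ are invertible and lie outside $K$. Since $V=I$ throughout $\operatorname{int}K$, we have $z_5=z_1$, independently of $z_0$.

Extend the example to $\mathcal J$ by Section 2.3. The four iterates are invertible, so they depend continuously on $(Q,b)$ near this example. The stated properties therefore hold on a neighborhood. □

## 6 Quadratic Penalty Subproblems

Semismooth Newton methods are widely used for augmented Lagrangian subproblems; see, for example, [12]. The simplest of these is

$$\min_x\ \tfrac12\langle x,Px\rangle-\langle g,x\rangle+\tfrac\rho2\operatorname{dist}(x,K)^2,\qquad P\succ0,\quad\rho>0. \tag{6.1}$$

With $z=-x$, its full Newton step is $(P+\rho V_k)z_{k+1}=-g$. This is (1.2) with $Q=I+\rho P^{-1}$ and $b=-P^{-1}g$. Multiplying (6.1) by a constant does not change the iterates.

**Corollary 6.1** *For a symmetric cone $K$, the following are equivalent.*

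(i) *The Hessian $LI$ is safe for every $L>0$.*

(ii) *For $P=I$, the full-step semismooth Newton method for (6.1) converges to the minimizer for all $g$, all $\rho>0$, all starting points and all choices of the $V_k$.*

(iii) *Every irreducible factor of $K$ has rank at most two.*

**Proof.** Statement (ii) says that $LI$ is safe for every $L>1$. By Section 2.1, this is equivalent to (i). Theorems 3.1 and 4.2 give the equivalence with (iii). □

We close with two questions. The proof of Theorem 3.1 gives no numerical value of $L_0$, and it would be useful to know the least $L>1$ at which a scalar Hessian becomes unsafe on some semidefinite cone. We also do not know how many second-order cones are needed for the exponent $2/3$ to be attained. Theorem 5.1 shows that six suffice.
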